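# A SHORT PROOF OF THE MOORE–YACKEL CENTRAL LIMIT THEOREM FOR NEAREST NEIGHBOR DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*** Fix a point $z$ of $\mathbb R^p$ and a norm $\|\cdot\|$, and write $S(r)=\{x:\|x-z\|\le r\}$. For every norm the volume of $S(r)$ is $cr^p$, where $c$ is the volume of the unit ball. Independent observations $X_1,X_2,\ldots$ are drawn from a density $f$. Choose positive integers $k=k(n)$ with

$$k\to\infty\quad\text{and}\quad k/n\to0, \tag{1.1}$$

and let $R=R(n)$ be the $k$th smallest of $\|X_1-z\|,\ldots,\|X_n-z\|$. The nearest neighbor estimator of $f(z)$ studied by Moore and Yackel [8], [9] is

$$f_n(z)=\frac1{nR^p}\sum_{j=1}^nK\Big(\frac{z-X_j}{R}\Big),$$

where

$$K\text{ is a bounded probability density vanishing for }\|u\|>1. \tag{1.2}$$

The uniform kernel gives the estimator $g_n(z)=k/(ncR^p)$ of Loftsgaarden and Quesenberry [6].

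The principal result of [9] is its Theorem 3. It assumes (1.1), (1.2), that $f$ is continuous and positive at $z$, and that

$$k^{1/2}|f(z_n)-f(z)|\to0\quad\text{whenever}\quad\|z_n-z\|=O\{(k/n)^{1/p}\}. \tag{1.3}$$

It concludes that $k^{1/2}(f_n(z)-f(z))$ is asymptotically normal with mean zero and variance $cf^2(z)\int K^2$. The proof in [9] first settles the uniform kernel by a binomial approximation. For other kernels it estimates the conditional mean and variance of the summands given $R$, applies the Berry–Esseen theorem conditionally, and then argues that two asymptotically normal terms are asymptotically independent.

Section 2 proves the same theorem by a single application of the central limit theorem for a fixed iid sequence. Up to negligible errors, $f_n(z)/f(z)$ is a sum of kernel values divided by a sum of $k$ standard exponential variables $\xi_j$. A one-line inequality lets us evaluate the kernel at independent uniform points $U_j$ of the unit ball. What remains is a sum of the iid variables $cK(U_j)-\xi_j$, which have mean $0$ and variance $c\int K^2$. None of the four steps just listed is needed, and the uniform kernel is not a separate case.

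The ingredients have a history. Conditioning on $R$ is taken from [9], and the beta law in Lemma 1 was already used in [6]. We prove both facts. The representation of uniform order statistics by exponential sums is classical. Biau et al. [1] and Biau and Devroye [2] apply it to density estimators built from the neighbor distances. Gao, Oh and Viswanath [3, Lemma 3.1] compare the neighbors with those from a constant density, for smooth $f$ and slowly growing $k$. The contribution here is the reduction of the general kernel case to one iid sum, through (2.5) and (2.6) below.

Asymptotic normality was also studied by Mack [7], whose proof we have not examined, and by Henry, Muñoz and Rodriguez [4]. The latter authors expand in the bandwidth and appeal to the limit theorem for fixed bandwidths. Their result allows a limiting bias, which (1.3) excludes. It requires a smooth density and a smooth radial kernel, and so does not contain the theorem of [9].

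Section 3 is an independent supplement. Theorem 1 of [9] states that $g_n(z)\to f(z)$ a.s. at a continuity point when (1.1) holds and $k/\log\log n\to\infty$. It is deduced there from a theorem of Kiefer [5], and we give a direct proof.

**2. *Asymptotic normality, general kernel.*** The following is Theorem 3 of [9].

THEOREM 1. *Suppose that $f$ is continuous at $z$, that $f(z)>0$, and that* (1.1), (1.2) *and* (1.3) *hold. Then*

$$\mathcal L\{k^{1/2}(f_n(z)-f(z))\}\to N\Big(0,\;cf^2(z)\int K^2(u)\,du\Big).$$

Denote the mass, the average and the oscillation of $f$ on $S(r)$ by

$$H(r)=\int_{S(r)}f(x)\,dx,\qquad h(r)=\frac{H(r)}{cr^p},\qquad D(r)=\sup_{S(r)}f-\inf_{S(r)}f .$$

Then $H$ is the continuous distribution function of $\|X_1-z\|$, and

$$|f(x)-h(r)|\le D(r)\quad\text{for }x\text{ in }S(r). \tag{2.1}$$

Let $U$ be uniform on the unit ball and put $W=cK(U)$, so that $W\ge0$, $EW=1$ and $EW^2=c\int K^2$. Since $Ef(z-rU)=h(r)>0$, both

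$$\varphi(s)=Ee^{isW}\qquad\text{and}\qquad\varphi_r(s)=E\Big[e^{isW}\,\frac{f(z-rU)}{h(r)}\Big]$$

are characteristic functions. Finally, let

$$A_n=\sum_{j\le n:\ \|X_j-z\|<R}cK\Big(\frac{z-X_j}{R}\Big).$$

LEMMA 1. *For $1\le k\le n$, $H(R)$ has the beta $(k,n-k+1)$ distribution, and $E[e^{isA_n}\mid R]=\varphi_R(s)^{k-1}$.*

PROOF. Ties among the distances have probability zero. There are $n\binom{n-1}{k-1}$ ways to choose the index of the $k$th neighbor and the indices of the $k-1$ closer observations. Integrating first over all observations but the $k$th neighbor gives, for bounded Borel $\psi$,

$$E[\psi(R)e^{isA_n}]=n\binom{n-1}{k-1}\int\psi(r)\Big[\int_{S(r)}e^{iscK((z-x)/r)}f(x)\,dx\Big]^{k-1}[1-H(r)]^{n-k}\,dH(r).$$

The substitution $x=z-ru$ turns the inner integral into $H(r)\varphi_r(s)$. The case $s=0$ shows that $R$ has law $n\binom{n-1}{k-1}H^{k-1}(1-H)^{n-k}\,dH$, which gives the first assertion. The right side is therefore $E[\psi(R)\varphi_R(s)^{k-1}]$, which gives the second. ∎

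We also use an elementary property of the gamma distributions with scale 1. If $\Gamma$ and $\Gamma'$ are independent with shapes $a$ and $b$, then $\Gamma/(\Gamma+\Gamma')$ is beta $(a,b)$ and is independent of the gamma $(a+b)$ variable $\Gamma+\Gamma'$. Hence the product of independent beta $(a,b)$ and gamma $(a+b)$ variables is gamma $(a)$.

PROOF OF THEOREM 1. We first write the estimator as a ratio. Take a gamma $(n+1)$ variable $G_n$ independent of the sample, and set

$$T_n=G_nH(R).$$

By Lemma 1, $T_n$ is gamma $(k)$. Chebyshev's inequality and (1.1) give

$$G_n/n=1+o_P(k^{-1/2}),\qquad T_n/k=1+o_P(1), \tag{2.2}$$

so $nH(R)/k\to1$ in probability. Define $\rho_n$ by $cf(z)\rho_n^p=2k/n$. Continuity at $z$ gives $nH(\rho_n)/k\to2$, and hence

$$P[R\le\rho_n]\to1. \tag{2.3}$$

Applying (1.3) to points $z_n$ of $S(\rho_n)$ with $|f(z_n)-f(z)|\ge D(\rho_n)/3$ shows that $D(\rho_n)=o(k^{-1/2})$. By (2.3) and (2.1),

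$$D(R)=o_P(k^{-1/2}),\qquad h(R)=f(z)+o_P(k^{-1/2}). \tag{2.4}$$

Now $cR^p=T_n/(G_nh(R))$, so

$$f_n(z)=\frac{G_n}{n}\,h(R)\,\frac{A_n+B_n}{T_n}=\big[f(z)+o_P(k^{-1/2})\big]\Big[1+\frac{A_n-T_n+B_n}{T_n}\Big], \tag{2.5}$$

where $B_n$ is the term due to the $k$th neighbor itself and $0\le B_n\le c\sup K$. Since $T_n/k\to1$ in probability, it suffices to prove that

$$Z_n=k^{-1/2}(A_n-T_n)$$

converges in law to $N(0,c\int K^2)$.

Because $f(z-rU)-h(r)$ has mean zero and $|e^{isW}-1|\le|s|W$, (2.1) yields

$$|\varphi_r(s)-\varphi(s)|=\Big|E\Big[(e^{isW}-1)\,\frac{f(z-rU)-h(r)}{h(r)}\Big]\Big|\le|s|\,\frac{D(r)}{h(r)}. \tag{2.6}$$

Fix $t$ and put $s=tk^{-1/2}$. On the unit disk $|\alpha^{k-1}-\beta^{k-1}|\le k|\alpha-\beta|$, so by (2.6) and (2.4),

$$|\varphi_R(s)^{k-1}-\varphi(s)^{k-1}|\le|t|\,k^{1/2}D(R)/h(R)=o_P(1).$$

The left side is at most 2, so its expectation also tends to zero. Conditioning on $(R,G_n)$ and using Lemma 1, we obtain

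$$Ee^{itZ_n}=E\big[\varphi_R(s)^{k-1}e^{-isT_n}\big]=\varphi(s)^{k-1}\,Ee^{-isT_n}+o(1).$$

The product on the right is the characteristic function at $t$ of

$$k^{-1/2}\sum_{j=1}^{k-1}(W_j-\xi_j)-k^{-1/2}\xi_k,$$

where the $W_j$ are copies of $W$, the $\xi_j$ are standard exponential, and all are independent. The iid variables $W_j-\xi_j$ have mean $0$ and variance $(c\int K^2-1)+1=c\int K^2$. By the central limit theorem, $Ee^{itZ_n}\to\exp(-\tfrac12t^2c\int K^2)$, as required. ∎

Condition (1.3) served only to give $k^{1/2}D(R)\to0$ in probability. That is assumption (3.1) of [9], read uniformly over $z_n$ in $S(R)$. The case $W=1$ of the proof thus also gives Theorem 2 of [9], the asymptotic normality of $g_n(z)$ under that assumption.

**3. *Almost sure consistency, uniform kernel.*** We keep the notation $H$ and $h$, but now allow $f(z)=0$. The limit (3.2) below is known from Kiefer [5]; see also Wellner [10]. We derive it from Chernoff's bound and the geometric blocking familiar from the law of the iterated logarithm, and claim no novelty for that method.

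THEOREM 2. *Suppose that $f$ is continuous at $z$, that* (1.1) *holds, and that $k/\log\log n\to\infty$. Then $g_n(z)\to f(z)$ a.s.*

PROOF. Let $Q(l,m)$ be the $l$th smallest of the iid uniform variables $H(\|X_1-z\|),\ldots,H(\|X_m-z\|)$, so that $H(R)=Q(k,n)$. Fix $\theta>1$. A binomial count $N$ of mean $\mu$ satisfies $Ex^N\le e^{\mu(x-1)}$ for $x>0$. Markov's inequality, with $x=1/\theta$ and $x=\theta$ respectively, gives

$$P[Q(l,m)>\theta l/m]\le(\theta e^{1-\theta})^l,\qquad P[Q(l,m)<l/(\theta m)]\le(\theta^{-1}e^{1-1/\theta})^l.$$

Both bounds are at most $e^{-bl}$ for some $b=b(\theta)>0$, and their sum over $l\ge(2/b)\log j$ is $O(j^{-2})$. Put $m_j=\lceil\theta^j\rceil$. By the Borel–Cantelli lemma, almost surely for all large $j$,

$$\theta^{-1}\le m_jQ(l,m_j)/l\le\theta\qquad\text{whenever }(2/b)\log j\le l\le m_j. \tag{3.1}$$

If $m_j\le n<m_{j+1}$ and $n$ is large, the hypotheses give $(2/b)\log(j+1)\le k\le m_j$. Also

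$$Q(k,m_{j+1})\le H(R)\le Q(k,m_j).$$

By (3.1), all limit points of $nH(R)/k$ lie a.s. in $[\theta^{-2},\theta^2]$. Letting $\theta\downarrow1$ along a sequence,

$$nH(R)/k\to1\quad\text{a.s.} \tag{3.2}$$

In particular $H(R)\to0$ a.s. Since $g_n(z)=h(R)\,k/(nH(R))$, it remains to check that $h(R)\to f(z)$ a.s. If $H(r)>0$ for all $r>0$, then $R\to0$ a.s., and continuity at $z$ applies. Otherwise $H(r_0)=0$ for some $r_0>0$. Then $f(z)=0$ by continuity, $R\ge r_0$ a.s., and $h(R)\le H(R)/(cr_0^p)\to0$ a.s. ∎
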